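# Interdiction Games and the Triangle Inequality, with Application to Facility Location and Prize-Collecting Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In facility location and prize-collecting interdiction games, an incumbent spends a budget on retaining customers, and an entrant then builds the most profitable network for the others. We study these games under metric costs. For facility location, and for prize-collecting trees and tours with a depot, we give a deterministic polynomial-time algorithm that never exceeds the budget. Under a cardinality budget, its policy holds an entrant whose costs are multiplied by a constant to at most the optimal value of the original game. With a fixed number of knapsack budgets, the same holds up to a factor $1+\varepsilon$ in value. Unless P = NP, no finite ratio is possible without inflating costs. For facility location, the threshold for transportation costs is exactly 3: any larger factor suffices together with a constant factor on opening costs, and no smaller one does. We also introduce cuts that describe the convex envelope of the follower's value function up to a constant inflation of costs, which standard interdiction cuts fail to do. The main tool is a rounding theorem that controls all trees through the depot simultaneously. It also gives a constant-factor approximation, with no inflation, for depot-free orienteering interdiction under a fixed number of budgets.

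**Keywords:** interdiction games • bilevel optimization • valid inequalities • approximation algorithms • facility location • prize-collecting interdiction

## 1. Introduction and Problem Definition

A firm that expects a competitor to enter its market can pay some customers to stay. Because the entrant has fixed costs, retaining a few well-chosen customers may make many others unprofitable to serve. This is an *interdiction game*: a leader removes items subject to a budget, and a follower optimizes over what remains.

Fischetti et al. (2019) showed that games with a downward monotone follower can be reformulated by *interdiction cuts* without big-$M$ coefficients, extending the knapsack case treated by Caprara et al. (2016). Their model allows follower variables that cannot be interdicted. They used this freedom to formulate facility location and prize-collecting games, and left methods tailored to these games for future work. Álvarez-Miranda et al. (2024) later applied the cuts to orienteering. These papers establish that the reformulation is correct. We ask which cuts make it strong, and whether a provably good policy can be found in polynomial time.

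Budget-respecting approximations are known for matching and packing interdiction (Zenklusen 2010, Dinitz and Gupta 2013), knapsack interdiction (Caprara et al. 2014, Chen et al. 2022, Weninger 2026), and edge interdiction of spanning trees (Zenklusen 2015, Luo et al. 2026). More general methods may exceed the budget (Chestnut and Zenklusen 2017, Chen et al. 2022). The closest metric problems ask for a set of terminals that is expensive to connect (Halldórsson et al. 1999, Gupta et al. 2016). There the opponent must serve every chosen terminal, whereas our follower picks the most profitable subset. We know of no earlier budget-respecting approximation guarantee for the games considered here.

Let $N$ be a set of $n$ customers with prizes $p_j\ge0$. The leader chooses a policy in
$$X=\{x\in\{0,1\}^N: Ax\le b\},$$
where $A\ge0$ has $m\ge1$ rows and $b\ge0$. A *cardinality budget* is the single constraint $\sum_jx_j\le b$ with $b$ integer. Customers with $x_j=0$ *survive*, and $S\subseteq N$ is *feasible* if it is the set of survivors of some $x\in X$.

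The follower builds a *plan* $F$ at cost $g(F)$ and may then serve any survivor $j$ at access cost $t_j(F)$. For $\gamma,\delta\ge1$, let
$$\Phi_{\gamma,\delta}(S)=\max_F\Big\{\sum_{j\in S}\big(p_j-\delta\,t_j(F)\big)^+-\gamma\,g(F)\Big\}.\tag{1}$$
Write $\Phi_\gamma=\Phi_{\gamma,\gamma}$ and $\Phi=\Phi_1$. The value of the game is
$$\mathrm{OPT}=\min\{\Phi(S): S\text{ feasible}\}.$$
All data are rational. We write $u^+=\max\{u,0\}$ and $p(S)=\sum_{j\in S}p_j$, and $\chi_S$ is the incidence vector of $S$.

**Assumption 1** (Metric Costs). *The customers lie in a finite metric space $(V,d)$, in which distinct points may be at distance zero, and the follower is one of those described in Section 2.*

The objective is a difference, and we will see that it admits no multiplicative approximation unless P = NP. We therefore use resource augmentation (Kalyanasundaram and Pruhs 2000). Our policy is evaluated against a follower with inflated costs and is compared with the optimum of the original game.

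### 1.1. Our Contribution

All positive results use Assumption 1.

Our main algorithmic result is Theorem 6. For prize-collecting Steiner trees with a depot and a cardinality budget, it finds in polynomial time a feasible $S$ with
$$\Phi_{320}(S)\le\mathrm{OPT}.$$
For tours with a depot, the constant is 640. For facility location, it suffices to multiply transportation costs by $3+\varepsilon$ and opening costs by $O(\log(2/\varepsilon))$. For any fixed number $m$ of knapsack budgets, the factor $\gamma$ grows linearly in $m$, and the bound becomes $(1+\varepsilon)\mathrm{OPT}$.

Theorem 8 shows that inflation is needed unless P = NP. No factor below 2 works for trees or tours. For facility location, no factor below 3 on transportation costs works with any constant factor on opening costs. Without the triangle inequality, no pair of constants works.

On the polyhedral side, we introduce *detour cuts*. For facility location and for trees with a depot, their bound at every fractional point lies between the convex envelopes of the original value function and of a value function with constant inflation (Theorem 5). For trees, the cuts of Fischetti et al. (2019) need inflation at least $\sqrt n/2$.

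The central tool is Theorem 4. It rounds a fractional policy, preserving all marginals exactly, with a constant loss on every tree through the depot and over any number of prize scales. It also yields a bicriteria guarantee for prize-collecting games without a depot. For orienteering interdiction, it yields an $O(m)$-approximation if there is no depot or if the length limit has constant relative slack (Theorem 7).

### 1.2. Outline

Section 2 describes the games, and Section 3 introduces detour cuts and cost shares. Section 4 contains the rounding theorems and bounds the strength of the cuts. The algorithms are in Section 5, the lower bounds in Section 6, and open questions in Section 7.

## 2. Applications

### 2.1. Facility Location Problems

There is a nonempty set of sites $I\subseteq V$ with opening costs $f_i\ge0$, and customer $j$ has demand $D_j>0$. A plan is a set $F\subseteq I$, with
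$$g(F)=f(F),\qquad t_j(F)=D_j\,d(j,F),$$
where $d(j,\emptyset)=\infty$. This is the game of Fischetti et al. (2019, section 2.2) with profits $p_{ij}=(p_j-D_jd(i,j))^+$. We call it the *location game*.

### 2.2. Prize-Collecting Problems

In the *tree game*, there is a depot $0\in V\setminus N$. A plan $F$ is a connected subgraph of the complete graph on $V$ that contains the depot. Its cost $g(F)$ is its length, and $t_j(F)=d(j,F)$ is the distance from $j$ to the node set $V(F)$. Access edges can be made part of the plan, so
$$\Phi_\gamma(S)=\max_F\{p(S\cap V(F))-\gamma g(F)\}.\tag{2}$$
Thus the follower solves a prize-collecting Steiner tree problem.

The *tour game* is defined by (2) with $F$ ranging over tours through the depot. Tours on one or two nodes are allowed throughout the paper. Doubling and shortcutting a tree gives
$$\Phi^{\rm tree}_{2\gamma}\le\Phi^{\rm tour}_\gamma\le\Phi^{\rm tree}_\gamma .\tag{3}$$
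In the *depot-free* versions, the tree or tour in (2) may lie anywhere.

### 2.3. Orienteering Problems

In *orienteering interdiction*, the follower pays nothing but is restricted to one tour of length at most $\Lambda>0$, with or without a prescribed depot. The leader minimizes the largest total prize of survivors on such a tour.

## 3. Detour Cuts

This section and the next concern the location and tree games. In both, there is a plan of cost zero, and the union of two plans is a plan with
$$g(F\cup F')\le g(F)+g(F'),\qquad t_j(F\cup F')=\min\{t_j(F),t_j(F')\}.$$

### 3.1. Single-Level Reformulation

Let $c_j=\min_F\{g(F)+t_j(F)\}$ be the cost of serving $j$ alone. It equals $\min_i\{f_i+D_jd(i,j)\}$ in the location game and $d(j,0)$ in the tree game. Split each prize as $p_j=s_j+\bar p_j$, where
$$s_j=(p_j-c_j)^+,\qquad \bar p_j=\min\{p_j,c_j\}.$$
With $w$ standing for the follower's profit, the *detour cut* of a plan $F$ is
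$$w\ \ge\ \sum_{j\in N}\Big(s_j+\big(\bar p_j-t_j(F)\big)^+\Big)(1-x_j)-g(F).\tag{4}$$
For $z\in[0,1]^N$, let $L(z)$ be the largest right-hand side of (4) at $x=\mathbf 1-z$.

**Theorem 1.** *For every $S\subseteq N$, we have $L(\chi_S)=\Phi(S)$. In particular, $s(S)\le\Phi(S)$.*

**Proof.** The coefficient of $1-x_j$ in (4) equals $(p_j-\min\{c_j,t_j(F)\})^+$. This is at least $(p_j-t_j(F))^+$, so $L(\chi_S)\ge\Phi(S)$.

Conversely, fix $F$. For each $j\in S$ with $c_j<\min\{p_j,t_j(F)\}$, add to $F$ a plan attaining $c_j$. The resulting plan earns at least the right-hand side of (4). The last claim follows from the cut of a plan of cost zero. □

For the tree game, the interdiction cuts of Fischetti et al. (2019) read
$$w\ge\sum_{j\in N\cap V(F)}p_j(1-x_j)-g(F).\tag{5}$$
They ignore customers close to $F$, and the loss can be large. Take $n=k^2$ customers with prize $k$, at distance 1 from each other and $k$ from the depot, and a cardinality budget of $n-k$. A plan through $h\ge1$ customers has length at least $k+h-1$. Hence $w=0$ and $x_j=1-1/k$ satisfy all cuts (5). Yet every feasible $S$ has
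$$\Phi_\gamma(S)\ge k^2-\gamma(2k-1)>0\qquad\text{for }\gamma\le\sqrt n/2.$$
A single detour cut gives $w\ge k^2-2k=\mathrm{OPT}-1$. The modified, lifted, and dominance inequalities of Fischetti et al. do not help here. They need two comparable columns in the follower's matrix, and in their prize-collecting model the interdictable columns form an identity matrix.

### 3.2. Cost Shares

We will certify that a follower earns little by attributing part of each prize to costs.

**Definition 1.** A vector $\alpha$ with $0\le\alpha\le\bar p$ is a *$(\beta,\delta)$-share vector* for $z\in[0,1]^N$ if
$$\sum_{j\in N}z_j\big(\alpha_j-\delta t_j(F)\big)^+\le\beta g(F)\qquad\text{for all plans }F.\tag{6}$$
Given $\alpha$, a set $S$ is *$(\beta,\delta)$-safe* if (6) holds for $z=\chi_S$.

**Lemma 1.** *Subsets of $(\beta,\delta)$-safe sets are $(\beta,\delta)$-safe, and a union of $k$ such sets is $(k\beta,\delta)$-safe. If $S$ is $(\beta,\delta)$-safe, then $\Phi_{\beta,\delta}(S)\le\sum_{j\in S}(p_j-\alpha_j)$.*

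**Proof.** The first two claims hold because the terms in (6) are nonnegative. For the third, use $(p_j-\delta t_j(F))^+\le p_j-\alpha_j+(\alpha_j-\delta t_j(F))^+$ in (1). □

To obtain shares, we use two known integrality gap bounds. With arbitrary demands, the standard relaxation of metric facility location has gap at most 3 (Jain and Vazirani 2001), and that of single-sink rent-or-buy has gap at most 5 (Swamy and Kumar 2004). A fractional combination of plans is feasible for these relaxations, which gives the following statement. Here $(F,T)$ ranges over pairs of a nonempty plan and a set of customers.

**Fact 1.** *Let $\omega_j>0$ for $j\in N$, let $H\subseteq N$, and let $\lambda\ge0$ satisfy $\sum_{(F,T):j\in T}\lambda_{F,T}\ge1$ for all $j\in H$. Then some plan $F_0$ satisfies*
$$g(F_0)+\sum_{j\in H}\omega_jt_j(F_0)\le5\sum_{(F,T)}\lambda_{F,T}\Big(g(F)+\sum_{j\in T}\omega_jt_j(F)\Big).$$

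The next proof uses randomized rounding with a backup solution, in the manner of Chudak and Shmoys (2003).

**Theorem 2.** *Let $K\ge2$, $\beta\ge K+10$, and $\delta\ge1+10e^{-K/2}$. In the location and tree games, every $z\in[0,1]^N$ has a $(\beta,\delta)$-share vector with*
$$\sum_jz_j(p_j-\alpha_j)\le L(z).$$

**Proof.** Customers with $z_j=0$ receive $\alpha_j=0$ and are discarded. With $\sigma_j=z_j\alpha_j$, share vectors are described by $0\le\sigma_j\le z_j\bar p_j$ and
$$\sigma(T)\le\beta g(F)+\delta\sum_{j\in T}z_jt_j(F)\qquad\text{for all }(F,T).$$
Let $W$ be the maximum of $\sigma(N)$ under these constraints. By duality, there is $\lambda\ge0$ with
$$W=\beta G+\delta\sum_jz_ja_j+\sum_jz_j\bar p_j(1-y_j)^+,$$
where
$$G=\sum_{(F,T)}\lambda_{F,T}\,g(F),\qquad y_j=\sum_{(F,T):j\in T}\lambda_{F,T},\qquad a_j=\sum_{(F,T):j\in T}\lambda_{F,T}\,t_j(F).$$
By moving weight from $(F,T)$ to $(F,T\setminus\{j\})$, we may assume $y_j\le1$. It suffices to find a plan $F^*$ with
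$$g(F^*)+\sum_jz_j\min\{\bar p_j,t_j(F^*)\}\le W,\tag{7}$$
because its cut then gives $L(z)\ge\sum_jz_jp_j-W$.

Put $\eta=e^{-K/2}$ and $H=\{j:y_j\ge1/2\}$. Fact 1, applied to $2\lambda$ and $\omega=\eta z$, gives $F_0$ with
$$g(F_0)+\eta\sum_{j\in H}z_jt_j(F_0)\le10G+10\eta\sum_jz_ja_j.\tag{8}$$
Give each pair an independent exponential clock of rate $\lambda_{F,T}$. Let $F^*$ be the union of $F_0$ and the plans whose clocks ring by time $K$. Then $\mathbb E\,g(F^*)\le g(F_0)+KG$.

Let $e_j=\mathbb E\min\{\bar p_j,t_j(F^*)\}$. We claim that
$$e_j\le a_j+(1-y_j)\bar p_j+\begin{cases}\eta\,t_j(F_0),&j\in H,\\0,&j\notin H.\end{cases}\tag{9}$$
This is clear if $y_j=0$. Otherwise, some pair containing $j$ rings by time $K$ with probability $1-e^{-Ky_j}$. Conditional on this event, the first such pair is $(F,T)$ with probability $\lambda_{F,T}/y_j$. The conditional expectation of $\min\{\bar p_j,t_j(F^*)\}$ is therefore at most $u_j=\min\{\bar p_j,a_j/y_j\}$. Note that
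$$u_j\le y_ju_j+(1-y_j)\bar p_j\le a_j+(1-y_j)\bar p_j.$$
If $y_j<1/2$, then $1-e^{-Ky_j}\ge y_j$, so $e_j\le y_ju_j+(1-y_j)\bar p_j$. If $j\in H$, the event fails with probability at most $\eta$, so $e_j\le u_j+\eta t_j(F_0)$. This proves (9).

By (8) and (9), the left-hand side of (7) has expectation at most
$$(K+10)G+(1+10\eta)\sum_jz_ja_j+\sum_jz_j\bar p_j(1-y_j)\le W.\qquad\square$$

## 4. Rounding Fractional Policies

We now write $z$ as a convex combination of safe sets. A *schedule* for $z$ assigns to each customer a set $J_j\subseteq[0,1)$ of measure $z_j$ that is a finite union of intervals $[a,a')$. Put
$$S_\theta=\{j:\theta\in J_j\}.$$
For uniform $\theta$, customer $j$ belongs to $S_\theta$ with probability exactly $z_j$. Greedy fractional colorings of this kind are used in scheduling (Bar-Noy et al. 2001).

Whenever we choose $J_j$ inside an allowed set, we take the leftmost part of measure $z_j$. In both constructions below, each customer creates at most one new endpoint. So there are at most $n+1$ distinct sets $S_\theta$, and for rational input they can be listed in polynomial time.

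### 4.1. Facility Location

The factor 3 below has the same origin as in the $k$-supplier algorithm of Hochbaum and Shmoys (1986).

**Theorem 3.** *In the location game, let $\alpha$ be a $(\beta,\delta)$-share vector for $z$, with $\delta\ge1$. There is a schedule for $z$ in which every $S_\theta$ is $(8\beta+1,3\delta)$-safe.*

**Proof.** Put $r_j=\alpha_j/(\delta D_j)$ and
$$h_j(i)=\delta D_j\big(r_j-d(i,j)\big)^+,\qquad \tilde h_j(i)=\delta D_j\big(r_j-3d(i,j)\big)^+.$$
By (6), $\sum_jz_jh_j(i)\le\beta f_i$. Also $\tilde h_j(i)\le h_j(i)\le f_i$, because $\alpha_j\le c_j\le f_i+D_jd(i,j)$. It suffices to achieve
$$\sum_{j\in S_\theta}\tilde h_j(i)\le(8\beta+1)f_i\tag{10}$$
for every site $i$, since summing over $i\in F$ then proves safety.

Customers with $z_j>1/2$ receive $J_j=[0,z_j)$. Together they contribute at most $2\beta f_i$ to (10). Call the other customers *light*, and process them by nonincreasing $r_j$.

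If $\tilde h_j$ vanishes on all sites, set $J_j=[0,z_j)$. Otherwise, let $i_j$ be a cheapest site with $\tilde h_j(i_j)>0$. Let $H_j(\theta)$ be the sum of $h_k(i_j)$ over earlier light customers $k$ with $\theta\in J_k$. Its integral is at most $\beta f_{i_j}$. So $H_j(\theta)\le2\beta f_{i_j}$ on a set of measure at least $1/2$, and we choose $J_j$ inside that set.

Fix $\theta$ and $i$, and let $j$ be the last light customer in $S_\theta$ with $\tilde h_j(i)>0$. If there is none, (10) holds. Otherwise, $f_{i_j}\le f_i$ and $d(i,i_j)\le2r_j/3$. Each earlier light customer $k$ has $r_k\ge r_j$, so
$$r_k-d(i_j,k)\ge r_k/3-d(i,k),\qquad\text{and hence}\qquad\tilde h_k(i)\le3h_k(i_j).$$
The light customers therefore contribute at most $3H_j(\theta)+\tilde h_j(i)\le(6\beta+1)f_i$. □

### 4.2. Prize-Collecting Trees

Trees are harder because one tree can collect prizes of many different scales. Rounding each scale separately would charge the length of the tree once per scale. We couple the scales so that each piece of the tree, and each fractional customer, is charged only once.

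**Theorem 4.** *In the tree game, let $z\in[0,1]^N$ and $0\le q_j\le d(j,0)$ for all $j$. There is a schedule for $z$ such that, for every $\theta$ and every plan $F$,*
$$q\big(S_\theta\cap V(F)\big)\le40\Big(g(F)+\sum_{j\in N}z_j\big(q_j-d(j,F)\big)^+\Big).\tag{11}$$

**Proof.** Customers with $q_j=0$ receive $J_j=[0,z_j)$ and are discarded. For each other customer, define the *scale* $\rho_j$ as the integer power of 4 with
$$10\rho_j\le q_j<40\rho_j.$$
The *mass* of a set $T$ of customers is $z(T)$.

*Step 1: Bundles.* This step resembles the bundling of Charikar and Li (2012). Suppose that, for some unbundled $j$, the unbundled customers of scale $\rho_j$ within distance $3\rho_j$ of $j$ have mass greater than $1/4$. Make them a bundle, and repeat as long as possible.

Within a bundle $B$, lay intervals of lengths $z_u$ end to end from 0 and reduce them modulo 1. Every $S_\theta$ then contains at most $\lceil z(B)\rceil\le4z(B)$ members of $B$. If $B$ has scale $\rho$ and meets $V(F)$, every $u\in B$ has $d(u,F)\le6\rho$, and so $q_u-d(u,F)\ge4\rho$. Hence every bundle satisfies
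$$\sum_{j\in B\cap S_\theta\cap V(F)}\rho_j\le\sum_{u\in B}z_u\big(q_u-d(u,F)\big)^+.\tag{12}$$

*Step 2: The remaining customers.* Let $R$ be the set of unbundled customers. For $j\in R$ and each scale $\rho>\rho_j$, define
$$P(j)=\{u\in R:\rho_u=\rho_j,\ d(j,u)\le3\rho_j\},\qquad U_\rho(j)=\{u\in R:\rho_u=\rho,\ d(j,u)\le\tfrac32\rho\}.$$
By Step 1, $P(j)$ has mass at most $1/4$. So does $U_\rho(j)$, since it is contained in $P(u)$ for each of its members $u$.

Form $U(j)$ by adding the sets $U_\rho(j)$ in order of increasing $\rho$, stopping as soon as the mass reaches $1/2$ or no scales remain. Then $z(U(j))\le3/4$.

Process $R$ by nonincreasing scale. Choose $J_j$ disjoint from $J_u$ for all previously processed $u\in P(j)\cup U(j)$. This is possible because $P(j)\cup U(j)$ contains $j$ and has mass at most 1. The schedule is now complete, and distinct $i,j\in S_\theta\cap R$ have two properties.

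(a) If $\rho_i=\rho_j$, then $d(i,j)>3\rho_i$.

(b) If $\rho_j<\rho_i$ and $d(i,j)\le\frac32\rho_i$, then $z(U(j))\ge1/2$, and $\rho_j<\rho_u<\rho_i$ for all $u\in U(j)$.

Property (a) is immediate. For (b), we have $i\in U_{\rho_i}(j)$, but $i\notin U(j)$ because $\theta\in J_i\cap J_j$. So the construction of $U(j)$ stopped before scale $\rho_i$.

*Step 3: Charging.* Fix $\theta$ and $F$, and put $T=S_\theta\cap R\cap V(F)$. The map $v\mapsto(d(v,u))_{u\in V}$ preserves distances in the maximum norm, and we identify points with their images. Draw the edges of $F$ as segments. Their union $\Gamma$ is connected and has length at most $g(F)$ in this norm.

For $i\in T$, let $\Gamma_i=\{\xi\in\Gamma:\|\xi-i\|\le\rho_i\}$. Call $\xi\in\Gamma_i$ *free for $i$* if there is no $j\in T$ with
$$\rho_j<\rho_i\qquad\text{and}\qquad\|\xi-j\|\le2\rho_j.\tag{13}$$
Let $\ell_i$ be the length of the set of points free for $i$. If $\xi\in\Gamma_i\cap\Gamma_{i'}$ with $i\ne i'$, then $\rho_i\ne\rho_{i'}$ by (a), and $\xi$ is not free for the customer of larger scale. The free sets are therefore disjoint, and
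$$\sum_{i\in T}\ell_i\le g(F).\tag{14}$$

If $\xi\in\Gamma_i$ is not free, let $j=j(i,\xi)\in T$ satisfy (13) with the largest possible scale. We say that $i$ *charges* every $u\in U(j)$ at $\xi$. Since $d(i,j)\le\rho_i+2\rho_j\le\frac32\rho_i$, property (b) applies. The customers charged at $\xi$ thus have mass at least $1/2$, and each of them satisfies
$$\rho_j<\rho_u<\rho_i,\qquad\|\xi-u\|\le2\rho_j+\tfrac32\rho_u\le2\rho_u,\qquad d(u,F)\le d(u,j)\le\tfrac32\rho_u.\tag{15}$$

We claim that no customer is charged by two members of $T$. Suppose that $u$ is charged by $i$ at $\xi$ and by $i'\ne i$ at $\xi'$, where $\rho_{i'}\le\rho_i$. By (15),
$$\|\xi-i'\|\le\|\xi-u\|+\|u-\xi'\|+\|\xi'-i'\|\le4\rho_u+\rho_{i'}\le2\rho_{i'}.$$
If $\rho_{i'}=\rho_i$, then $d(i,i')\le3\rho_i$, contrary to (a). If $\rho_{i'}<\rho_i$, then $i'$ satisfies (13) for $i$ and $\xi$. But $\rho_{i'}>\rho_u>\rho_{j(i,\xi)}$, contrary to the choice of $j(i,\xi)$. This proves the claim.

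*Step 4: Counting.* Let $C_i$ be the set of customers charged by $i$. The connected set $\Gamma$ contains both $i$ and the depot, and $d(i,0)\ge q_i\ge\rho_i$. Hence, for each $r\in[0,\rho_i]$, some $\xi\in\Gamma_i$ has $\|\xi-i\|=r$.

The distance from $i$ is 1-Lipschitz, so the values $r$ attained at free points have measure at most $\ell_i$. For every other $r\in[0,\rho_i]$, (15) gives
$$\sum_{u\in C_i:\ |r-d(i,u)|\le2\rho_u}z_u\ge\tfrac12.$$
Each $u$ appears in this sum on an interval of length at most $4\rho_u$. Integrating over $r$ and using $q_u-d(u,F)\ge10\rho_u-\frac32\rho_u$, we obtain
$$\rho_i\le\ell_i+8\sum_{u\in C_i}z_u\rho_u\le\ell_i+\sum_{u\in C_i}z_u\big(q_u-d(u,F)\big)^+.$$
The sets $C_i\subseteq R$ are disjoint, so (14) yields
$$\sum_{i\in T}\rho_i\le g(F)+\sum_{u\in R}z_u\big(q_u-d(u,F)\big)^+.$$
Adding (12) for all bundles and using $q_j<40\rho_j$ proves (11). □

**Corollary 1.** *In the tree game, let $\alpha$ be a $(\beta,\delta)$-share vector for $z$, with $\delta\ge1$, and put $\gamma=40(\beta+\delta)$. There is a schedule for $z$ in which every $S_\theta$ is $(\gamma,\gamma)$-safe.*

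**Proof.** Apply Theorem 4 to $q=\alpha/\delta$. By (6), $\alpha(S_\theta\cap V(F))\le\gamma g(F)$ for every plan. Given $F$, apply this inequality to the plan obtained by joining each $j\in S_\theta\setminus V(F)$ with $\alpha_j>\gamma d(j,F)$ to its nearest node of $F$. □

### 4.3. Strength of Detour Cuts

The convex envelope of a set function $\Psi$ is
$$\operatorname{conv}\Psi(z)=\min\{\mathbb E\,\Psi(S):\Pr[j\in S]=z_j\text{ for all }j\}.$$
It is the bound given by all valid linear inequalities together. For $0<\varepsilon\le1$, put
$$\beta_\varepsilon=10+\lceil2\ln(30/\varepsilon)\rceil,\qquad\gamma_\varepsilon=8\beta_\varepsilon+1.$$

**Theorem 5.** *Under Assumption 1, every $z\in[0,1]^N$ satisfies*
$$\operatorname{conv}\Phi_{680}(z)\le L(z)\le\operatorname{conv}\Phi(z)\qquad\text{in the tree game,}$$
$$\operatorname{conv}\Phi_{\gamma_\varepsilon,\,3+\varepsilon}(z)\le L(z)\le\operatorname{conv}\Phi(z)\qquad\text{in the location game.}$$

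**Proof.** The upper bounds follow from Theorem 1 and the convexity of $L$.

For the tree game, Theorem 2 with $K=4$ gives a $(14,3)$-share vector. For the location game, $K=2\ln(30/\varepsilon)$ gives a $(\beta_\varepsilon,1+\varepsilon/3)$-share vector. Take the schedule of Corollary 1 or Theorem 3, respectively. By Lemma 1, the inflated value of $S_\theta$ is at most $\sum_{j\in S_\theta}(p_j-\alpha_j)$. The expectation of this sum is $\sum_jz_j(p_j-\alpha_j)\le L(z)$. □

## 5. A Polynomial-Time Algorithm

### 5.1. A Compact Relaxation

The algorithm does not separate detour cuts. It optimizes over $z$ and the products $\sigma_j=z_j\alpha_j$ in one linear program:
$$\min\ \sum_j(p_jz_j-\sigma_j)\quad\text{subject to}\quad A(\mathbf 1-z)\le b,\quad z\in[0,1]^N,\quad0\le\sigma_j\le\bar p_jz_j.\tag{16}$$
For the location game, fix a rational $\varepsilon\in(0,1]$ and add
$$\sum_j\big(\sigma_j-(1+\varepsilon/3)D_jd(i,j)z_j\big)^+\le\beta_\varepsilon f_i\qquad\forall i\in I.\tag{17}$$
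For the tree game, add variables $\pi_{jv}$ for $j\in N$ and $v\in V$, with $\pi_{j0}=0$, $\pi_{jj}=\sigma_j$, and
$$|\pi_{ju}-\pi_{jv}|\le2z_jd(u,v)\quad\forall j,u,v,\qquad\sum_j|\pi_{ju}-\pi_{jv}|\le2d(u,v)\quad\forall u,v.\tag{18}$$
Both systems linearize to programs of polynomial size. We call the resulting program (LP).

For trees, we use the following guarantee of the algorithm of Goemans and Williamson (1995); see Chudak et al. (2004) for this form.

**Fact 2.** *For any node penalties $\phi\ge0$, there are a tree $F$ containing the depot and numbers $y_Z\ge0$, for $\emptyset\ne Z\subseteq V\setminus\{0\}$, such that*
$$\sum_{Z:|Z\cap\{u,v\}|=1}y_Z\le d(u,v)\quad\forall u\ne v,\qquad\sum_{Z\subseteq T}y_Z\le\phi(T)\quad\forall T\subseteq V\setminus\{0\},$$
$$g(F)+2\phi(V\setminus V(F))\le2\sum_Zy_Z.$$

**Lemma 2.** (a) *For a feasible point of (LP), put $\alpha_j=\sigma_j/z_j$, with $\alpha_j=0$ if $z_j=0$. Then $\alpha$ is a $(\beta_\varepsilon,1+\varepsilon/3)$-share vector for $z$ in the location game and a $(2,2)$-share vector in the tree game.*

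(b) *For every feasible set $S$, (LP) has a feasible point with $z=\chi_S$ and objective value at most $\Phi(S)$.*

**Proof.** In the location game, (a) follows by summing (17) over $i\in F$, and (b) follows from Theorems 1 and 2.

In the tree game, fix a plan $F$. Go from $j$ to its nearest node of $F$, and then along a path of $F$ to the depot. By (18),
$$\big(\sigma_j-2z_jd(j,F)\big)^+\le\sum_{uv\in F}|\pi_{ju}-\pi_{jv}|.$$
The sum of the right-hand sides over $j$ is at most $2g(F)$, which proves (a).

For (b), apply Fact 2 with $\phi_j=\bar p_j/2$ on $S$ and zero elsewhere. By the max-flow min-cut theorem, the second family of inequalities lets us split $y_Z=\sum_{j\in Z\cap S}y_{jZ}$ into nonnegative parts with $\sum_Zy_{jZ}\le\bar p_j/2$. Set all other $y_{jZ}$ to zero, and put $\pi_{jv}=2\sum_{Z\ni v}y_{jZ}$ and $\sigma_j=\pi_{jj}$. This point is feasible with $z=\chi_S$, and $\sigma(N)\ge g(F)+\bar p(S\setminus V(F))$. Its objective value is therefore at most
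$$s(S)+\bar p(S\cap V(F))-g(F)\le L(\chi_S)=\Phi(S).\qquad\square$$

### 5.2. Meeting the Budget

**Theorem 6.** *Fix $m$ and a rational $\varepsilon\in(0,1]$. Under Assumption 1, a deterministic polynomial-time algorithm finds a feasible set $S$ such that*

(a) *in the tree game, $\Phi_{161m+160}(S)\le(1+\varepsilon)\mathrm{OPT}$;*

(b) *in the tour game, $\Phi_{322m+320}(S)\le(1+\varepsilon)\mathrm{OPT}$;*

(c) *in the location game, $\Phi_{(m+1)\gamma_\varepsilon+m,\ 3+\varepsilon}(S)\le(1+\varepsilon)\mathrm{OPT}$.*

*For a cardinality budget, the guarantees improve to $\Phi_{320}(S)\le\mathrm{OPT}$, $\Phi_{640}(S)\le\mathrm{OPT}$, and $\Phi_{2\gamma_\varepsilon,\,3+\varepsilon}(S)\le\mathrm{OPT}$, respectively.*

**Proof.** By (3), the tour game reduces to the tree game with doubled distances. Let $(\gamma_0,\delta_0)$ be $(160,160)$ in the tree game and $(\gamma_\varepsilon,3+\varepsilon)$ in the location game.

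*Step 1: Partial enumeration.* We proceed as in Frieze and Clarke (1984). Let $k=\lceil m/\varepsilon\rceil$. For each $Q\subseteq N$ with $|Q|\le k$, put $\tau=\min_{j\in Q}s_j$ if $|Q|=k$, and $\tau=0$ otherwise. Solve (LP) with $z_j=1$ on $Q$ and $z_j=0$ for all $j\notin Q$ with $s_j>\tau$. Let $W$ be its value, with $W=\infty$ if it is infeasible. Keep the choice that minimizes $W+m\tau$.

Let $S^*$ be optimal. One choice of $Q$ consists of the $k$ members of $S^*$ with largest $s_j$, or all of $S^*$ if it has fewer. For that choice, $W\le\mathrm{OPT}$ by Lemma 2(b), and $k\tau\le s(S^*)\le\mathrm{OPT}$ by Theorem 1. So the retained choice satisfies
$$W+m\tau\le(1+\varepsilon)\mathrm{OPT}.\tag{19}$$
Let $z$ be its solution, let $\alpha$ be as in Lemma 2(a), and put $v=p-\alpha\ge0$. Then $v^Tz=W$.

*Step 2: A safe superset.* By Corollary 1 or Theorem 3, $z=\sum_h\mu_h\chi_{S_h}$ is a convex combination of at most $n+1$ sets that are $(\gamma_0,\delta_0)$-safe. Each contains $Q$ and lies in the support of $z$.

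Reoptimize the weights: minimize $\sum_h\mu_hv(S_h)$ subject to
$$\mu\ge0,\qquad\sum_h\mu_h=1,\qquad\sum_h\mu_hA(\mathbf 1-\chi_{S_h})\le b.$$
A basic optimal solution has value at most $W$ and uses at most $m+1$ sets. Their union $\bar S$ is $((m+1)\gamma_0,\delta_0)$-safe by Lemma 1.

*Step 3: The policy.* Let $z'$ be an optimal vertex of
$$\min\{v^Tz':A(\mathbf 1-z')\le b,\ \chi_Q\le z'\le\chi_{\bar S}\}.$$
The combination from Step 2 is feasible here, so $v^Tz'\le W$. Return $S=\{j:z'_j>0\}$, which is feasible because $A\ge0$.

The set $S'=\{j:z'_j=1\}$ lies in $\bar S$ and has $v(S')\le W$. At most $m$ coordinates of $z'$ are fractional. They lie in $\bar S\setminus Q$ and therefore have $s_j\le\tau$. For every plan $F$, we have $p_j\le s_j+c_j\le s_j+g(F)+t_j(F)$. Each fractional customer thus satisfies
$$(p_j-\delta_0t_j(F))^+\le\tau+g(F).$$
Together with Lemma 1 for $S'$, this gives
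$$\Phi_{(m+1)\gamma_0+m,\ \delta_0}(S)\le W+m\tau.$$
The claims follow from (19), since (1) is nonincreasing in $\delta$.

For a cardinality budget, omit the enumeration and solve (LP) once, with $Q=\emptyset$ and no variables fixed. Then $W\le\mathrm{OPT}$. The vertex $z'$ is integral, so $\Phi_{2\gamma_0,\delta_0}(S)\le W$. □

### 5.3. Depot-Free Games and Orienteering

**Theorem 7.** *Let $\gamma=160(m+1)$. Under Assumption 1, one can find in polynomial time a feasible set $S$ with the following guarantee.*

(a) *In the depot-free tree and tour games, $\Phi_{2\gamma}(S)\le\gamma\,\mathrm{OPT}$.*

(b) *In depot-free orienteering interdiction, the follower collects at most $5\gamma\,\mathrm{OPT}$.*

(c) *In orienteering interdiction with a depot, if every customer is within distance $(1-\nu)\Lambda/2$ of the depot for a given $\nu>0$, the follower collects at most $(1+2/\nu)\gamma\,\mathrm{OPT}$.*

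**Proof.** Call $S$ *$(w,\kappa)$-sparse* if $p(S\cap V(F))\le w+\kappa g(F)$ for every tree $F$ on a subset of $V$.

Given $w,\kappa\ge0$, form a tree game with a new depot at distance $w$ from all points, and with distances $\min\{\kappa d(u,v),2w\}$ on $V$. In this game, $\Phi_\lambda(S)=0$ if and only if $S$ is $(\lambda w,\lambda\kappa)$-sparse. For one direction, attach any given tree to the new depot. For the other, reroute all edges with $\kappa d(u,v)>2w$ through the new depot, delete that depot, and sum over spanning trees of the components.

Solve (LP) for this game. If some feasible set is $(w,\kappa)$-sparse, the value is zero by Lemma 2(b). If the value is zero, then $v_j=0$ on the support of $z$. The set $\bar S$ from Step 2 above is then feasible and, by Lemma 1, $(\gamma w,\gamma\kappa)$-sparse. Call this outcome a *success*.

Scale the data to integers, so that OPT is an integer in $[0,p(N)]$. In each case below, we choose $\kappa$ so that an optimal set is $(w,\kappa)$-sparse whenever $w\ge\mathrm{OPT}$. A failure therefore proves $w<\mathrm{OPT}$, and bisection over the integers finds a success with $w\le\mathrm{OPT}$.

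For (a), take $\kappa=2$. An optimal set is $(w,2)$-sparse because a tree can be doubled into a tour. The returned set is $(\gamma w,2\gamma)$-sparse, which gives the claim.

For (b), put $\nu=1/2$. For both (b) and (c), take $\kappa=2w/(\nu\Lambda)$. Double a tree $F$ and cut the resulting walk into at most $1+2g(F)/(\nu\Lambda)$ pieces of length at most $\nu\Lambda$. The customers on each piece lie on an admissible tour: close the piece in (b), and join its first and last customers to the depot in (c). So an optimal set is $(w,\kappa)$-sparse. Against the returned set, a tour of length at most $\Lambda$ collects at most $\gamma w+\gamma\kappa\Lambda=(1+2/\nu)\gamma w$. □

## 6. Lower Bounds

An algorithm with any finite ratio must return a set of value zero when $\mathrm{OPT}=0$. The next theorem rules this out for small inflation. It also shows that the factor 3 in Theorem 6(c) is best possible.

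**Theorem 8.** *Let $\gamma,\delta\ge1$ be constants. Unless P = NP, no polynomial-time algorithm finds, on all instances with $\mathrm{OPT}=0$, a feasible set $S$ with*

(a) *$\Phi_{\gamma,\delta}(S)=0$ in the location game, if $\delta<3$;*

(b) *$\Phi_\gamma(S)=0$ in the tree or tour game, if $\gamma<2$;*

(c) *$\Phi_{\gamma,\delta}(S)=0$ in the location game without the triangle inequality.*

*This holds even for equal prizes, unit demands, and a cardinality budget.*

**Proof.** For every $\zeta>0$, it is NP-hard to approximate the maximum independent set within $n^{1-\zeta}$ (Zuckerman 2007). Let $G$ be a graph on $N$, and let $h\ge2$ be a sufficiently large constant.

Create a *hub* for every $h$-clique of $G$, joined to the members of that clique by edges of length 1. Join a depot to every customer by an edge of length 2, and take the shortest-path metric. Customers that are nonadjacent in $G$ are at distance 4, and a hub is at distance at least 3 from any customer outside its clique. Let the budget be $n-k$. We choose the remaining data so that independent sets have value zero, whereas any set containing an $h$-clique has positive inflated value.

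For (a), the sites are the hubs, with $f_i=2$ and $p_j=3$. Against an independent set, each hub earns at most 2. A surviving clique gives inflated profit $h(3-\delta)-2\gamma>0$.

For (b), use prize 2 for trees and 4 for tours. A tour through the depot and $r$ independent customers has length at least $4r$, so a tree through them has length at least $2r$. A surviving clique lies on a tree of length $h+2$ and on a tour of length at most $2(h+2)$, both through the depot. Its inflated profit is positive because $2h>\gamma(h+2)$.

For (c), the sites are again the hubs. Set the access cost to 0 for members of the hub's clique and to 3 otherwise, with $f_i=p_j=3$. Independent sets have value zero, and a surviving clique gives $3h-3\gamma>0$.

Run the assumed algorithm for every $k\le n$, and keep the largest returned set that contains no $h$-clique. If $G$ has no $h$-clique, simply take $N$. The set obtained has at least $k^*$ vertices, where $k^*$ is the independence number of $G$.

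In a graph with at least $r^{h-1}$ vertices and no $h$-clique, an independent set of size $r$ can be found in polynomial time. This is trivial for $h=2$. For $h>2$, recurse on the neighborhood of a vertex of degree at least $r^{h-2}$ if one exists, and use the greedy algorithm otherwise. Taking $r=\lfloor(k^*)^{1/(h-1)}\rfloor$ gives an approximation ratio of at most $2n^{1-1/(h-1)}$, which implies P = NP. □

## 7. Conclusions

For metric facility location, and for metric prize-collecting trees and tours with a depot, constant inflation of the follower's costs lets a polynomial-time leader match the optimum under a cardinality budget. With a fixed number of knapsack budgets, the leader comes within $1+\varepsilon$ of it. For the location and tree games, constant inflation also closes the gap between detour cuts and the convex envelope. Monotonicity alone does not give such algorithmic guarantees unless P = NP, as the nonmetric location game shows.

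The threshold 3 for transportation costs is sharp, but the other constants are large and have not been optimized. For trees with a cardinality budget, the best factor lies between 2 and 320, assuming P ≠ NP. We leave open whether the loss in value can be removed for depot-free prize-collecting games, and whether orienteering with a depot can be handled without slack. We have not tested detour cuts computationally. Each is obtained from a follower solution by distance computations alone, so they can replace the standard cuts in an existing branch-and-cut code for the location or tree game.
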